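\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand*{\cE}{\mathcal{E}}
\newcommand*{\cF}{\mathcal{F}}
\newcommand*{\cI}{\mathcal{I}}
\newcommand*{\cR}{\mathcal{R}}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\St}{\mathrm{S}}
\newcommand*{\Pos}{\mathrm{P}}
\newcommand*{\TPCP}{\mathrm{TPCP}}
\newcommand*{\CP}{\mathrm{CP}}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\id}{\mathrm{id}}
\newcommand*{\supp}{\mathrm{supp}}
\newcommand*{\tr}{\mathrm{tr}}
\newcommand*{\reg}{\mathrm{reg}}
\newcommand*{\ket}[1]{| #1 \rangle}
\newcommand*{\bra}[1]{\langle #1 |}
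\newcommand*{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand*{\ox}{\otimes}

\title{An elementary proof of the chain rule\\ for the quantum relative entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The chain rule of Fang, Fawzi, Renner, and Sutter states that applying a quantum channel to the first argument of the relative entropy and a completely positive map to the second increases it by at most the regularized relative entropy of the two maps. Here, we give a one-page proof of this finite-dimensional result, including its strengthened form for maps that discard a subsystem. The proof uses the weak law of large numbers, the operator monotonicity of the logarithm, and the subadditivity and continuity of the von Neumann entropy. It needs no smooth entropies, R\'enyi divergences, or hypothesis testing. In addition, it removes the assumption that the max-relative entropy of the two maps is finite, and it extends to separable Hilbert spaces.
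\end{abstract}

\section{Introduction}
For a state $\rho$ and a positive semidefinite operator $\sigma$ on a finite-dimensional space, the quantum \emph{relative entropy} is
\begin{align*}
D(\rho\|\sigma) := \tr\,\rho\,(\log\rho-\log\sigma)
\end{align*}
when $\supp(\rho)\subseteq\supp(\sigma)$, and $+\infty$ otherwise. Its classical counterpart obeys a chain rule~\cite[Theorem~2.5.3]{cover}, which implies
\begin{align*}
D(P_{XY}\|Q_{XY}) \leq D(P_X\|Q_X) + \max_x D(P_{Y|X=x}\|Q_{Y|X=x}) \, .
\end{align*}
Fang, Fawzi, Renner, and Sutter~\cite[Theorem~3.5]{FFRS} found the quantum version of this bound. For a trace-preserving completely positive map $\cE$ and a completely positive map $\cF$ with finite channel max-relative entropy $D_{\max}(\cE\|\cF)$, they showed that
\begin{align} \label{eq_intro}
D\big(\cE(\rho)\|\cF(\sigma)\big) \leq D(\rho\|\sigma) + \lim_{n\to\infty}\frac1n \sup_{\nu} D\big(\cE^{\ox n}(\nu)\|\cF^{\ox n}(\nu)\big) \, ,
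\end{align}
where $\nu$ runs over the states on $n$ copies of the input. They also showed that any subsystem discarded by $\cF$ may be traced out in the term $D(\rho\|\sigma)$. It follows from~\eqref{eq_intro} that adaptive and non-adaptive strategies achieve the same asymptotic rate in asymmetric channel discrimination.

We are aware of three routes to such a chain rule. The original one~\cite{FFRS} applies a chain rule for the smooth max-relative entropy to $m$ blocks of $n$ copies. It uses both directions of the asymptotic equipartition property (AEP), with an error term that has to be controlled uniformly in $\nu$. The second, due to Bergh, Datta, Salzmann, and Wilde~\cite{BDSW} (see also~\cite{BKSD}), is the closest to ours. It needs only one level of tensor powers and gives finite-size bounds. It still uses an AEP for both the inputs and the outputs, and it returns from the smooth max-relative entropy to $D$ by way of hypothesis testing. The third route starts from the chain rule for sandwiched R\'enyi divergences of order $\alpha>1$~\cite{FF21}, which has a short proof by Berta and Tomamichel~\cite{BT22}. Letting $\alpha\to1$ then requires the continuity of the regularized channel divergence. This is a substantial theorem in itself, established recently for the stabilized divergence~\cite{GJL26,WY26,SS26,ZW26}.

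In this note, we prove~\eqref{eq_intro} and its strengthening without passing through any other divergence. Given $r>D(\rho\|\sigma)$, two spectral projectors turn $\rho^{\ox n}$ into a state $\nu_n\leq 2^{nr}\sigma^{\ox n}$ whose single-copy marginals $\rho_n$ tend to $\rho$. Then
\begin{align} \label{eq_idea}
n D\big(\cE(\rho_n)\|\cF(\sigma)\big)
\leq D\big(\cE^{\ox n}(\nu_n)\|\cF(\sigma)^{\ox n}\big)
\leq D\big(\cE^{\ox n}(\nu_n)\|\cF^{\ox n}(\nu_n)\big) + nr \, ,
\end{align}
by the subadditivity of the entropy and the operator monotonicity of the logarithm. It remains to divide by $n$ and take the limit. The relative entropy on the left is evaluated on a single copy of the output, so this limit requires no error estimate and no finiteness assumption on the maps.

The ingredients are known. The idea of giving both maps an approximation of $\rho^{\ox n}$ that is dominated by a multiple of $\sigma^{\ox n}$ comes from~\cite{FFRS} and is also used in~\cite{BDSW}. The existence of this approximation is a qualitative form of one direction of the AEP~\cite{TCR09} (see also~\cite{matsumoto10}). We prove it directly, with a pair of typical projectors of the kind used by Bjelakovi\'c and Siegmund-Schultze for Stein's lemma~\cite{BS03}. Passing to single-copy marginals before invoking continuity is a device of Wilming, Gallego, and Eisert~\cite[Lemma~3]{WGE17}. Our contribution is to notice that these combine as in~\eqref{eq_idea}, which replaces the whole one-shot analysis of the outputs.

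Section~\ref{sec_prelim} recalls three basic properties of the relative entropy, and Sections~\ref{sec_input} and~\ref{sec_proof} prove the chain rule (Theorem~\ref{thm_chainRule}). Sections~\ref{sec_infinite} and~\ref{sec_discrimination} give the extension to separable Hilbert spaces and the consequence for channel discrimination.

\section{Preliminaries} \label{sec_prelim}
Hilbert spaces are finite-dimensional until Section~\ref{sec_infinite}, and logarithms are to base two. We follow the notation of~\cite{FFRS}. Thus $\Pos(A)$ and $\St(A)$ are the positive semidefinite operators and the states on $A$, while $\CP(A,B)$ and $\TPCP(A,B)$ are the completely positive maps and the trace-preserving completely positive maps from $A$ to $B$. We write $\id$ for the identity operator, $\cI$ for the identity map, and $H(\omega):=-\tr\,\omega\log\omega$ for the von Neumann entropy.

For $\cE\in\TPCP(A,B)$ and $\cF\in\CP(A,B)$, the non-stabilized \emph{channel relative entropy} and its regularization are
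\begin{align*}
\bar D(\cE\|\cF) := \sup_{\nu\in\St(A)} D\big(\cE(\nu)\|\cF(\nu)\big)
\qquad\text{and}\qquad
\bar D^{\reg}(\cE\|\cF) := \lim_{n\to\infty}\frac1n \bar D(\cE^{\ox n}\|\cF^{\ox n}) \, .
\end{align*}
Product inputs show that $\bar D(\cE^{\ox n}\|\cF^{\ox n})$ is superadditive in $n$, so the limit exists in $(-\infty,+\infty]$.

The following facts are standard. We include their proofs to show that no assumptions on supports are needed.

\begin{lemma}[Basic properties of the relative entropy] \label{lem_basic}
Let $\omega\in\St(B)$ and $\tau,\tau'\in\Pos(B)$.
\begin{enumerate}[(i)]
\item If $\tau'\leq 2^{\lambda}\tau$ for some $\lambda\in\R$, then $D(\omega\|\tau)\leq D(\omega\|\tau')+\lambda$.
\item If every single-copy marginal of $\theta\in\St(B^{\ox n})$ equals $\omega$, then $nD(\omega\|\tau)\leq D(\theta\|\tau^{\ox n})$.
\item If states $\omega_n$ converge to $\omega$ in trace norm, then $D(\omega\|\tau)\leq\liminf_{n\to\infty}D(\omega_n\|\tau)$.
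\end{enumerate}
\end{lemma}
\begin{proof}
As $\eps\downarrow0$, the quantity $D(\omega\|\tau+\eps\,\id)$ increases to $D(\omega\|\tau)$, whether or not the latter is finite. Hence $D(\cdot\|\tau)$ is a supremum of continuous functions, which gives~(iii). For~(i), the operator monotonicity of the logarithm yields $\log(\tau'+2^\lambda\eps\,\id)\leq\log(\tau+\eps\,\id)+\lambda\,\id$. Take the expectation in $\omega$ and let $\eps\downarrow0$. For~(ii), we may assume that $\theta$ is supported on $\supp(\tau)^{\ox n}$. On this space $\log\tau^{\ox n}$ is a sum of single-copy terms, so that
\begin{align*}
D(\theta\|\tau^{\ox n})-nD(\omega\|\tau) = nH(\omega)-H(\theta) \geq 0
\end{align*}
by the subadditivity of the entropy.
\end{proof}

\section{Chain rule for the quantum relative entropy} \label{sec_chainRule}
We first construct the state that serves as the input to both maps. We then derive the chain rule and discuss its consequences.

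\subsection{A common input state} \label{sec_input}

\begin{lemma}[Common input state] \label{lem_input}
Let $\rho_{A_1A_2}\in\St(A_1\ox A_2)$, $\sigma_{A_2}\in\Pos(A_2)$, and $r\in\R$ with $r>D(\rho_{A_2}\|\sigma_{A_2})$. Then there are permutation-invariant states $\nu_n\in\St\big((A_1\ox A_2)^{\ox n}\big)$, defined for all large $n$, such that
\begin{align} \label{eq_input}
\tr_{A_1^{\ox n}}\,\nu_n \leq 2^{nr}\sigma_{A_2}^{\ox n}
\qquad\text{and}\qquad
\lim_{n\to\infty}\big\|\nu_n-\rho_{A_1A_2}^{\ox n}\big\|_1=0 \, .
\end{align}
\end{lemma}
\begin{proof}
The numbers $a:=\tr\,\rho_{A_2}\log\rho_{A_2}$ and $b:=\tr\,\rho_{A_2}\log\sigma_{A_2}$ are finite, and $r=a-b+3\delta$ for some $\delta>0$. Let $P_n$ be the spectral projector of $\rho_{A_2}^{\ox n}$ for the eigenvalues at most $2^{n(a+\delta)}$, and let $Q_n$ be the spectral projector of $\sigma_{A_2}^{\ox n}$ for the eigenvalues at least $2^{n(b-\delta)}$. These definitions give
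\begin{align} \label{eq_domination}
Q_nP_n\,\rho_{A_2}^{\ox n}\,P_nQ_n \leq 2^{n(a+\delta)}Q_n \leq 2^{n(r-\delta)}\sigma_{A_2}^{\ox n} \, .
\end{align}

Measuring $\log\sigma_{A_2}$ on each of $n$ copies of $\rho_{A_2}$ produces independent and identically distributed outcomes with mean $b$. (The kernel of $\sigma_{A_2}$ has probability zero.) The probability that their average is at least $b-\delta$ equals $\tr\,Q_n\rho_{A_2}^{\ox n}$, and it tends to $1$ by the weak law of large numbers. Measuring $\log\rho_{A_2}$ shows in the same way that $\tr\,P_n\rho_{A_2}^{\ox n}\to1$.

Let $\ket{\psi}$ be a purification of $\rho_{A_1A_2}$ and put $\ket{\varphi_n}:=Q_nP_n\ket{\psi}^{\ox n}$, with the projectors acting on $A_2^{\ox n}$. Since $\id-Q_nP_n=(\id-Q_n)+Q_n(\id-P_n)$, we have
\begin{align} \label{eq_close}
\big\|\ket{\psi}^{\ox n}-\ket{\varphi_n}\big\| \leq \sqrt{1-\tr\,Q_n\rho_{A_2}^{\ox n}}+\sqrt{1-\tr\,P_n\rho_{A_2}^{\ox n}} \;\longrightarrow\; 0 \, .
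\end{align}
In particular $t_n:=\langle\varphi_n|\varphi_n\rangle\to1$, so $t_n\geq2^{-n\delta}$ for large $n$. For these $n$, let $\nu_n$ be the marginal of $\proj{\varphi_n}/t_n$ on $(A_1\ox A_2)^{\ox n}$. It is permutation invariant because $P_n$ and $Q_n$ are. Dividing~\eqref{eq_domination} by $t_n$ gives the first part of~\eqref{eq_input}. The second part follows from~\eqref{eq_close} and $t_n\to1$, because the marginals of two unit vectors at distance $\eta$ differ by at most $2\eta$ in trace norm.
\end{proof}

\subsection{Proof of the chain rule} \label{sec_proof}
The next statement is~\cite[Theorem~3.5]{FFRS} without the hypothesis $D_{\max}(\cE\|\cF)<\infty$.

\begin{theorem}[Chain rule] \label{thm_chainRule}
All $\rho\in\St(A)$, $\sigma\in\Pos(A)$, $\cE\in\TPCP(A,B)$, and $\cF\in\CP(A,B)$ satisfy
\begin{align} \label{eq_chainRule}
D\big(\cE(\rho)\|\cF(\sigma)\big) \leq D(\rho\|\sigma)+\bar D^{\reg}(\cE\|\cF) \, .
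\end{align}
If moreover $A=A_1\ox A_2$ and $\cF=\cR\circ\tr_{A_1}$ for some $\cR\in\CP(A_2,B)$, then
\begin{align} \label{eq_chainRule_strong}
D\big(\cE(\rho_{A_1A_2})\|\cF(\sigma_{A_1A_2})\big) \leq D(\rho_{A_2}\|\sigma_{A_2})+\bar D^{\reg}(\cE\|\cF) \, .
\end{align}
\end{theorem}
\begin{proof}
Inequality~\eqref{eq_chainRule} is the case of~\eqref{eq_chainRule_strong} in which $A_1$ is one-dimensional and $\cR=\cF$. To prove~\eqref{eq_chainRule_strong}, we may assume that $D(\rho_{A_2}\|\sigma_{A_2})$ is finite. Fix $r>D(\rho_{A_2}\|\sigma_{A_2})$ and take $\nu_n$ from Lemma~\ref{lem_input}. As $\cR^{\ox n}$ is a positive map, the first part of~\eqref{eq_input} gives
\begin{align} \label{eq_output}
\cF^{\ox n}(\nu_n) = \cR^{\ox n}\big(\tr_{A_1^{\ox n}}\,\nu_n\big) \leq 2^{nr}\,\cR(\sigma_{A_2})^{\ox n} = 2^{nr}\cF(\sigma)^{\ox n} \, .
\end{align}
By permutation invariance, the single-copy marginals of $\nu_n$ all equal the same state $\rho_n\in\St(A)$, and $\rho_n\to\rho$ by the second part of~\eqref{eq_input}. Since $\cE$ is trace-preserving, the single-copy marginals of $\cE^{\ox n}(\nu_n)$ all equal $\cE(\rho_n)$. Hence
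\begin{align*}
D\big(\cE(\rho_n)\|\cF(\sigma)\big)
&\leq \frac1n D\big(\cE^{\ox n}(\nu_n)\|\cF(\sigma)^{\ox n}\big) \\
&\leq r+\frac1n D\big(\cE^{\ox n}(\nu_n)\|\cF^{\ox n}(\nu_n)\big) \\
&\leq r+\frac1n \bar D(\cE^{\ox n}\|\cF^{\ox n}) \, ,
\end{align*}
where the first step is Lemma~\ref{lem_basic}(ii) and the second is Lemma~\ref{lem_basic}(i) applied to~\eqref{eq_output}. Letting $n\to\infty$ and using Lemma~\ref{lem_basic}(iii), we obtain $D(\cE(\rho)\|\cF(\sigma))\leq r+\bar D^{\reg}(\cE\|\cF)$. This holds for every $r>D(\rho_{A_2}\|\sigma_{A_2})$, which proves~\eqref{eq_chainRule_strong}.
\end{proof}

\begin{remark}[The finiteness assumption]
The hypothesis $D_{\max}(\cE\|\cF)<\infty$ says that the support of the Choi operator of $\cE$ lies in that of $\cF$. It can fail while $\bar D^{\reg}(\cE\|\cF)$ is finite, so removing it does add new cases. In dimension $d\geq2$, consider the channels
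\begin{align*}
\cE(X)=\frac{(\tr\,X)\,\id}{d} \qquad\text{and}\qquad \cF(X)=\frac{(\tr\,X)\,\id+X^{\mathrm T}}{d+1} \, .
\end{align*}
The Choi operator of $\cE$ has full rank, whereas that of $\cF$ is a multiple of the projector onto the symmetric subspace. On the other hand, $(d+1)^n\cF^{\ox n}(\nu)$ is the sum of the positive operators $\nu_S^{\mathrm T}\ox\id_{S^c}$ over all $S\subseteq\{1,\dots,n\}$, where $\nu_S$ is the marginal of $\nu$ on the copies in $S$. The empty set contributes $\id$, so $\bar D^{\reg}(\cE\|\cF)\leq\log\frac{d+1}{d}$ by Lemma~\ref{lem_basic}(i).
\end{remark}

\subsection{Chain rule in infinite dimensions} \label{sec_infinite}
In infinite dimensions, the chain rule has been proved for channels with finite max-relative entropy~\cite{FGR22} and, on separable Hilbert spaces, for channels with finite geometric R\'enyi divergence of some order $\alpha>1$~\cite{BKSD}. Our argument needs neither condition.

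For separable Hilbert spaces, let $\Pos(A)$ denote the positive trace-class operators and $\CP(A,B)$ the bounded completely positive maps between the trace classes. For a state $\rho$ with spectral decomposition $\sum_i p_i\proj{e_i}$, where $p_i>0$, the relative entropy is
\begin{align} \label{eq_series}
D(\rho\|\sigma)=\sum_i p_i\big(\log p_i-\bra{e_i}\log\sigma\ket{e_i}\big) \, .
\end{align}
The $i$-th term is at least $(p_i-\bra{e_i}\sigma\ket{e_i})\log\mathrm{e}$, so the series has a well-defined value in $(-\infty,+\infty]$. We use the textbook fact that the three statements of Lemma~\ref{lem_basic} (monotonicity in the second argument, superadditivity, and lower semicontinuity) hold unchanged in this setting~\cite[Chapter~5]{OP93}.

\begin{corollary}[Chain rule for separable Hilbert spaces] \label{cor_infinite}
Theorem~\ref{thm_chainRule} remains valid when all Hilbert spaces are separable.
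\end{corollary}
\begin{proof}
As before, it suffices to prove~\eqref{eq_chainRule_strong} when $D(\rho_{A_2}\|\sigma_{A_2})<\infty$. Suppose first that $\rho_{A_2}$ has finite rank. Then the numbers $a$ and $b$ in the proof of Lemma~\ref{lem_input} are finite. The measurement outcomes considered there are bounded above and have finite means, so they are integrable and the weak law of large numbers applies. The rest of that proof and the proof of Theorem~\ref{thm_chainRule} need no change.

In general, write $\rho_{A_2}=\sum_i p_i\proj{e_i}$ and set
\begin{align*}
\Pi_k:=\id_{A_1}\ox\sum_{i\leq k}\proj{e_i} \, , \qquad s_k:=\sum_{i\leq k}p_i \, , \qquad \rho^{(k)}:=\frac{\Pi_k\,\rho\,\Pi_k}{s_k} \, .
\end{align*}
A purification $\ket{\psi}$ of $\rho$ satisfies $\|(\id-\Pi_k)\ket{\psi}\|^2=1-s_k\to0$, so $\rho^{(k)}\to\rho$ in trace norm. By~\eqref{eq_series},
\begin{align*}
D\big(\rho^{(k)}_{A_2}\|\sigma_{A_2}\big)=\frac1{s_k}\sum_{i\leq k}p_i\big(\log p_i-\bra{e_i}\log\sigma_{A_2}\ket{e_i}\big)-\log s_k \;\longrightarrow\; D(\rho_{A_2}\|\sigma_{A_2}) \, .
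\end{align*}
Each $\rho^{(k)}_{A_2}$ has finite rank, so~\eqref{eq_chainRule_strong} holds for $\rho^{(k)}$. Lower semicontinuity then gives it for $\rho$.
\end{proof}

\subsection{Asymptotic quantum channel discrimination} \label{sec_discrimination}
For completeness we derive the main application given in~\cite{FFRS}. Below, either all systems, including the reference $R$, are finite-dimensional, or all are separable. The \emph{stabilized} channel relative entropy and its regularization are
\begin{align*}
D(\cE\|\cF):=\sup_R\bar D(\cI_R\ox\cE\|\cI_R\ox\cF)
\qquad\text{and}\qquad
D^{\reg}(\cE\|\cF):=\lim_{n\to\infty}\frac1nD(\cE^{\ox n}\|\cF^{\ox n}) \, .
\end{align*}
It is well known that $R\simeq A$ suffices in the first definition. The \emph{amortized} channel relative entropy~\cite{WBHK20} is
\begin{align*}
D^A(\cE\|\cF):=\sup\Big\{D\big((\cI_R\ox\cE)(\rho)\|(\cI_R\ox\cF)(\sigma)\big)-D(\rho\|\sigma)\Big\} \, ,
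\end{align*}
with the supremum taken over all $R$ and all $\rho,\sigma\in\St(R\ox A)$ such that $D(\rho\|\sigma)<\infty$. The finite-dimensional case of the next statement is~\cite[Corollary~3.7]{FFRS}.

\begin{corollary} \label{cor_amortized}
Let $\cE\in\TPCP(A,B)$ and $\cF\in\CP(A,B)$, with $A$ and $B$ finite-dimensional or separable. Then $D^A(\cE\|\cF)=D^{\reg}(\cE\|\cF)$.
\end{corollary}
\begin{proof}
The definitions give $\bar D^{\reg}(\cI_R\ox\cE\|\cI_R\ox\cF)\leq D^{\reg}(\cE\|\cF)$ for every $R$. Hence~\eqref{eq_chainRule} implies $D^A(\cE\|\cF)\leq D^{\reg}(\cE\|\cF)$.

The converse is the usual telescoping argument~\cite{WBHK20,WW19}. Assume $D^A(\cE\|\cF)<\infty$ and take $\nu\in\St(R\ox A^{\ox n})$. Let $\rho_k$ and $\sigma_k$ be obtained from $\nu$ by applying $\cE$ and $\cF$, respectively, to the first $k$ copies of $A$. The difference in the definition of $D^A$ is unchanged when $\sigma$ is multiplied by a positive number, so the normalization of $\sigma_k$ is irrelevant. Starting from $D(\rho_0\|\sigma_0)=0$, and treating all systems but the $k$-th copy as the reference, we find by induction that
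\begin{align*}
D(\rho_k\|\sigma_k)\leq D(\rho_{k-1}\|\sigma_{k-1})+D^A(\cE\|\cF)\leq kD^A(\cE\|\cF) \, .
\end{align*}
The case $k=n$ shows that $D(\cE^{\ox n}\|\cF^{\ox n})\leq nD^A(\cE\|\cF)$.
\end{proof}

For two finite-dimensional channels, $D^{\reg}$ and $D^A$ are the optimal type-II error exponents of non-adaptive and adaptive strategies, respectively, in the limit of vanishing type-I error~\cite[Theorems~3 and~6]{WW19}. Corollary~\ref{cor_amortized} thus recovers the conclusion of~\cite{FFRS} that the two exponents agree.

\begin{thebibliography}{99}

\bibitem{BDSW}
B.~Bergh, N.~Datta, R.~Salzmann, and M.~M. Wilde.
Parallelization of adaptive quantum channel discrimination in the non-asymptotic regime, 2022. arXiv:2206.08350.

\bibitem{BKSD}
B.~Bergh, J.~Kochanowski, R.~Salzmann, and N.~Datta.
Infinite dimensional asymmetric quantum channel discrimination, 2023. arXiv:2308.12959.

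\bibitem{BT22}
M.~Berta and M.~Tomamichel.
Chain rules for quantum channels.
In \emph{IEEE International Symposium on Information Theory}, 2022. arXiv:2204.11153.

\bibitem{BS03}
I.~Bjelakovi\'c and R.~Siegmund-Schultze.
Quantum Stein's lemma revisited, inequalities for quantum entropies, and a concavity theorem of Lieb. arXiv:quant-ph/0307170.

\bibitem{cover}
T.~M. Cover and J.~A. Thomas.
\emph{Elements of Information Theory}. Wiley, 2nd edition, 2006.

\bibitem{FFRS}
K.~Fang, O.~Fawzi, R.~Renner, and D.~Sutter.
Chain rule for the quantum relative entropy.
\emph{Physical Review Letters}, 124:100501, 2020. Statement numbers refer to arXiv:1909.05826.

\bibitem{FF21}
H.~Fawzi and O.~Fawzi.
Defining quantum divergences via convex optimization.
\emph{Quantum}, 5:387, 2021.

\bibitem{FGR22}
O.~Fawzi, L.~Gao, and M.~Rahaman.
Asymptotic equipartition theorems in von Neumann algebras. arXiv:2212.14700v2.

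\bibitem{GJL26}
M.~Gao, Z.~Ji, and C.~Liu.
Quantum channel Stein's lemma with an exponential strong converse, 2026. arXiv:2609.27196.

\bibitem{matsumoto10}
K.~Matsumoto.
Reverse test and characterization of quantum relative entropy, 2010. arXiv:1010.1030.

\bibitem{OP93}
M.~Ohya and D.~Petz.
\emph{Quantum Entropy and Its Use}. Springer, 1993.

\bibitem{SS26}
L.~Schmitt and D.~Sutter.
The regularized channel R\'enyi divergence is continuous, 2026. arXiv:2609.29885.

\bibitem{TCR09}
M.~Tomamichel, R.~Colbeck, and R.~Renner.
A fully quantum asymptotic equipartition property.
\emph{IEEE Transactions on Information Theory}, 55(12):5840--5847, 2009.

\bibitem{WY26}
J.~Wang and Y.~Yang.
Continuity of regularized channel R\'enyi divergences, 2026. arXiv:2609.28635.

\bibitem{WW19}
X.~Wang and M.~M. Wilde.
Resource theory of asymmetric distinguishability for quantum channels.
\emph{Physical Review Research}, 1:033169, 2019.

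\bibitem{WBHK20}
M.~M. Wilde, M.~Berta, C.~Hirche, and E.~Kaur.
Amortized channel divergence for asymptotic quantum channel discrimination.
\emph{Letters in Mathematical Physics}, 110:2277--2336, 2020.

\bibitem{WGE17}
H.~Wilming, R.~Gallego, and J.~Eisert.
Axiomatic characterization of the quantum relative entropy and free energy.
\emph{Entropy}, 19:241, 2017. Statement numbers refer to arXiv:1702.08473.

\bibitem{ZW26}
C.~Zhu and X.~Wang.
Quantum channel Stein theorem beyond definite causal order, 2026. arXiv:2609.30268.

\end{thebibliography}

\end{document}
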